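# A Short Constructive Proof of an Upper Bound on Shallow Neural Nets Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakl and Fojtík bounded the number of exponential neurons that a shallow network needs to approximate an arbitrary continuous function on an arbitrary compact set. We give a short construction that rests on the binomial theorem and the inequality of arithmetic and geometric means. Their bound is false as printed, because of two slips in the final count. Ours implies the corrected bound in full generality, and the printed bound under a mild explicit condition.

## 1 Introduction, Results

Networks with one hidden layer can approximate every continuous function on a compact set, and it is natural to ask how many neurons this takes. Hakl and Fojtík [1] gave an explicit estimate for the exponential transfer function, with no assumption on the shape of the set. The purpose of this paper is to replace their argument by a short one.

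Throughout, $K\subset\mathbb R^d$ is a nonempty compact set of Euclidean diameter $D$, the function $f:K\to\mathbb R$ is continuous, and $M=\max f-\min f$. The norm $\|\cdot\|_\infty$ is taken over $K$.

**Definition 1.1.** For $\eta>0$, the inverse modulus of continuity $\omega^{-1}(f,\eta)$ is the supremum of all $\rho$ such that
$$x,y\in K,\ \|x-y\|<\rho\quad\Longrightarrow\quad |f(x)-f(y)|\le\eta .$$

Fix $\varepsilon>0$ and put $\delta=\omega^{-1}(f,\varepsilon/2)$. If $M\le\varepsilon/2$, then $\delta=\infty$ and one constant neuron suffices. We therefore assume from now on that $M>\varepsilon/2$, which gives $0<\delta\le D$. We show that accuracy $\varepsilon$ is reached by a network with $h$ neurons, where
$$h\le\Bigl(2A\ln\frac{2AM}{\varepsilon}\Bigr)^d,\qquad A=\frac{32\,d\,D^2}{\delta^2}. \tag{1}$$

To state the result of [1], write
$$H(W)=\left(\frac{2e}{d}\Bigl(W\Bigl(\frac2\varepsilon\Bigr)^{C}+1\Bigr)\right)^d,\qquad C=\Bigl[4+\frac32\log_2d\Bigr]\frac{3\sqrt d\,D}{\delta}.$$
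For $\varepsilon<1/2$, Theorem 2.2 of [1] asserts that an error below $2\varepsilon$ is reached with
$$h\le H(V),\qquad V=\frac{\pi^{d/2}\,(D/2+\delta/6)^d}{\Gamma(d/2+1)}. \tag{2}$$

**In this literal form the statement is false.** The construction in [1] uses $N\ge1$ cubes, centred on a lattice of spacing $r=\delta/(3\sqrt d)$, and $m=\lfloor 2M/\varepsilon\rfloor-1$ slices of the range of $f$. (These numbers are called $k$ and $n$ there. We put $m=1$ when the formula gives $0$.) The final count contains two slips.

- The number $N$ is bounded by the volume $V$, without division by the cell volume $r^d$ [1, Lemma A.6].
- The indicator of each cube is approximated with accuracy $\varepsilon/(Nm)$, but its cost is computed for accuracy $\varepsilon$.

The appendix gives a counterexample to (2) for each slip. With both undone, the theorem of [1] reads
$$h\le H\bigl(N(Nm)^C\bigr). \tag{3}$$
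Corollary 2.3 shows that (1) implies (3), and even $h\le H(m)$, for every $K$ and $f$. It also gives the printed bound (2) under an explicit condition. That condition holds, for instance, for every $f$ on every connected $K$ with $V\ge1$, including the unit cube.

The proof in [1] follows the proof of the Stone–Weierstrass theorem by Brosowski and Deutsch [2]. It passes from cubes to level sets and then to $f$, with the help of six auxiliary lemmas. An older route goes through polynomials. Ritter [3] converts the polynomials supplied by Jackson's theorem into exponential sums (see also [4, Section 2]), and on a cube this gives a better order than (1). Chong [5] also uses Jackson's theorem, and states a bound in terms of the dimension, the diameter and the modulus of continuity. By Lemma A.2, a bound in these quantities alone needs a restriction on $K$.

One can replace Jackson's theorem by Bernstein's more elementary construction [6], whose exponential versions are well known [7]. That argument samples $f$ on a grid, so for a general $K$ it needs an extension of $f$ with controlled continuity. It then uses the variance of the binomial distribution and Chebyshev's inequality, or a large deviation bound if a logarithm as in (1) is wanted.

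Our construction keeps Bernstein's basis functions and changes the sampling points: *each basis function is multiplied by the value of $f$ at a point of $K$ where that basis function is largest.* No extension of $f$ is then needed, and one application of the binomial theorem replaces the moment and tail estimates. The square-root step in this application is the Bhattacharyya bound for maximum likelihood decisions [8]. Summing polynomially many exponentially small terms is the usual step in the method of types [9]. Our contribution is to combine these known devices into a proof for an arbitrary compact set.

## 2 Constructive Approximation by Exponential Sums

We first name the functions computed by the networks in question.

**Definition 2.1.** $G_{\exp,h}$ is the set of functions $\sum_{i=1}^h c_i\,e^{\langle a_i,x\rangle+b_i}$ with $a_i\in\mathbb R^d$ and $b_i,c_i\in\mathbb R$.

The following lemma provides a partition of unity on $K$ whose members are concentrated near points of $K$.

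**Lemma 2.1.** *Let $n\ge1$ be an integer and $J=\{0,\dots,n\}^d$. There are functions $w_k$ and points $y_k\in K$, indexed by $k\in J$, such that*

1. *$w_k\ge0$ and $\sum_{k\in J}w_k=1$ on $K$;*
2. *$w_k(x)\le\exp\bigl(-n\|x-y_k\|^2/(16D^2)\bigr)$ for all $x\in K$;*
3. *every linear combination of the $w_k$ belongs to $G_{\exp,(n+1)^d}$.*

*Proof.* A translation changes only the biases $b_i$, so we may assume $K\subset[0,D]^d$. Put
$$w_k(x)=\prod_{i=1}^d\binom n{k_i}s_i^{2k_i}(1-s_i^2)^{n-k_i},\qquad s_i=e^{-x_i/D},$$
and let $y_k$ be a point at which $w_k$ attains its maximum over $K$.

*Claims 1 and 3.* On $K$ we have $0<s_i\le1$, so the binomial theorem gives claim 1. Each $w_k$ is a polynomial of degree at most $n$ in each $s_i^2$. Hence all the $w_k$ lie in the span of the $(n+1)^d$ functions $e^{-2\langle j,x\rangle/D}$, $j\in J$.

*Claim 2.* Write $y=y_k$ and $t_i=e^{-y_i/D}$, where $y_i$ is the $i$-th coordinate of $y$. For $x\in K$, the choice of $y$ and the binomial theorem give
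$$w_k(x)\le\sqrt{w_k(x)w_k(y)}\le\sum_{j\in J}\sqrt{w_j(x)w_j(y)}=\prod_{i=1}^d\Bigl(s_it_i+\sqrt{(1-s_i^2)(1-t_i^2)}\Bigr)^n .$$
By the inequality of arithmetic and geometric means, the $i$-th bracket is at most
$$s_it_i+1-\frac{s_i^2+t_i^2}{2}=1-\frac{(s_i-t_i)^2}{2}\le e^{-(s_i-t_i)^2/2}.$$
The mean value theorem gives $|s_i-t_i|\ge|x_i-y_i|/(eD)$. Since $2e^2<16$, the claim follows. ∎

The approximating network is the average of the values $f(y_k)$ with weights $w_k$. It remains to choose $n$.

**Theorem 2.2.** *Let $K\subset\mathbb R^d$ be compact, $f:K\to\mathbb R$ continuous and $0<\varepsilon<2M$. Put $\delta=\omega^{-1}(f,\varepsilon/2)$ and $A=32dD^2/\delta^2$. Then there is $g\in G_{\exp,h}$ with*
$$\|f-g\|_\infty\le\varepsilon\qquad\text{and}\qquad h\le\Bigl(2A\ln\frac{2AM}{\varepsilon}\Bigr)^d .$$

*Proof.* Apply Lemma 2.1 with $n=\lceil A\ln(2AM/\varepsilon)\rceil$ and put
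$$g=\sum_{k\in J}f(y_k)\,w_k .$$

*Accuracy.* Let $x\in K$. If $\|x-y_k\|<\delta$, then $|f(x)-f(y_k)|\le\varepsilon/2$. For every other $k$, claim 2 gives $w_k(x)\le e^{-2dn/A}$. Hence, by claim 1,
$$|f(x)-g(x)|\le\sum_{k\in J}|f(x)-f(y_k)|\,w_k(x)\le\frac\varepsilon2+M\bigl((n+1)e^{-2n/A}\bigr)^d .$$
Since $n+1\le n+A\le Ae^{n/A}$, we have
$$(n+1)e^{-2n/A}\le Ae^{-n/A}\le\frac{\varepsilon}{2M}<1 .$$
So the error is at most $\varepsilon$.

*Number of exponentials.* By claim 3 we may take $h=(n+1)^d$. As $A\ge32$ and $2M/\varepsilon>1$, we have $n+1\le2A\ln(2AM/\varepsilon)$. ∎

This proves (1). The next statement only compares it with the expressions in (2) and (3).

**Corollary 2.3.** *Suppose also that $\varepsilon<1/2$. The network of Theorem 2.2 has error below $2\varepsilon$, and it satisfies $h\le H(W)$ whenever*
$$\ln\frac{2AM}{\varepsilon}\le W\Bigl(\frac2\varepsilon\Bigr)^{C/2}. \tag{4}$$

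1. *Condition (4) holds for all $W\ge m$. In particular, the corrected bound (3) holds for every $K$ and $f$.*
2. *If $K$ is connected, or if $M\le e^{4000}\varepsilon$, then (4) holds for all $W\ge1$. In these cases the printed bound (2) holds as soon as $V\ge1$.*

*Proof.* Let $L$ be the left side of (4), and put $B=(2/\varepsilon)^{C/2}$ and $u=\sqrt d\,D/\delta$. Then $1\le d\le u^2$, $A=32u^2$ and $C\ge12u$, so
$$B\ge4^{6u}\ge(4u)^6=4096\,u^6\ge2Ad .$$
If $L\le WB$, it follows that $h\le(2AL)^d\le(WB^2/d)^d\le H(W)$.

*Claim 1.* We have $2M/\varepsilon<m+2\le3m$, so $L\le3Am\le Bm$. Also $N(Nm)^C\ge m$.

*Claim 2.* If $M\le e^{4000}\varepsilon$, then $L\le2A+4000\le B$.

If $K$ is connected, divide a cube of side $D$ containing $K$ into $(\lfloor u\rfloor+1)^d\le e^{ud}$ equal cubes. Each has diameter less than $\delta$. The interval $f(K)$ has length $M$ and is thus covered by at most $e^{ud}$ sets of diameter at most $\varepsilon/2$. Therefore $2M/\varepsilon\le e^{ud}$, and $L\le A+ud\le33u^3\le B$. ∎

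The condition $V\ge1$ holds whenever $D\ge\sqrt d$, because a ball of radius $\sqrt d/2$ contains a unit cube.

## 3 Conclusion

Theorem 2.2 has the generality of [1] and is constructive in the same sense, since it only requires maximizing continuous functions over a compact set. For a given $n$, the hidden layer and the points $y_k$ depend on $K$ alone. The output weights are linear in the samples $f(y_k)$.

The bound is also much smaller as $\varepsilon\to0$. If $K$ and $f$ are fixed and $\delta$ is of order $\varepsilon$, then (1) is $O\bigl((\varepsilon^{-2}\ln(1/\varepsilon))^d\bigr)$, while (2) and (3) grow faster than exponentially in $1/\varepsilon$. We do not claim that (1) is optimal. Its dependence on $M$, however, cannot be removed for general $K$, as Lemma A.2 shows.

## A Counterexamples to the Printed Bound

The two lemmas below are not used in Section 2. They show that both corrections to (2) are needed, for every $d\ge1$ and every $\varepsilon\in(0,1/2)$.

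Both use Prony's classical recurrence. Let $\mathbf e$ be the first coordinate vector, $g\in G_{\exp,h}$ and $\tau>0$. Write $g(t\mathbf e)=\sum_{i=1}^h\gamma_ie^{\lambda_it}$, and define $q_0,\dots,q_h$ by
$$\prod_{i=1}^h(z-e^{\lambda_i\tau})=\sum_{l=0}^hq_lz^l .$$
The roots are positive, so the $q_l$ are nonzero and alternate in sign. Evaluating the polynomial at its roots gives
$$\sum_{l=0}^hq_l\,g\bigl((j+l)\tau\mathbf e\bigr)=0\qquad\text{for all }j\in\mathbb Z. \tag{5}$$

**Lemma A.1.** *Let $K=[0,7\tau]^d$ and $f(x)=\cos(\pi x_1/\tau)$. If $\tau>0$ is small enough, no $g\in G_{\exp,h}$ with $h\le H(V)$ satisfies $\|f-g\|_\infty<2\varepsilon$.*

*Proof.* Both $D$ and $\delta$ are proportional to $\tau$. As $\tau\to0$, the exponent $C$ therefore stays fixed and $V\to0$. Thus
$$H(V)\to(2e/d)^d\le e^2<8,$$
where we used $ez\le e^z$ with $z=2/d$. For small $\tau$, such a $g$ would belong to $G_{\exp,7}$. Since $2\varepsilon<1$, the value $g(l\tau\mathbf e)$ would have sign $(-1)^l$ for $l=0,\dots,7$. For $h=7$ and $j=0$, all terms of (5) would then be nonzero and of the same sign, which is impossible. ∎

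The second lemma is a qualitative relative of the Remez-type inequality of Borwein and Erdélyi [10]. We prove it directly.

**Lemma A.2.** *Let $K=\{0\}\cup\{x:1\le\|x\|\le2\}$. For $M\ge1$, let $f_M$ equal $M$ at the origin and $0$ elsewhere on $K$. Then $D=4$ and $\delta=1$ for every $M$, but the number of neurons needed for an error below $2\varepsilon$ tends to infinity with $M$.*

*Proof.* The values of $D$ and $\delta$ are immediate. Suppose that for a fixed $h$ and a sequence $M\to\infty$ there are $g_M\in G_{\exp,h}$ with $\|f_M-g_M\|_\infty<2\varepsilon$. Take $\tau=1/h$. Scale the vector $(g_M(j\tau\mathbf e))_{|j|\le2h}$ and the corresponding coefficient vector in (5) to unit length. Along a subsequence they converge to unit vectors $v$ and $q$, which satisfy
$$\sum_{l=0}^hq_lv_{j+l}=0\qquad(-2h\le j\le h).$$
Since $g_M(0)\to\infty$ while $|g_M|<1$ on the rest of $K$, we have $v_j=0$ for $h\le|j|\le2h$.

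Let $\alpha$ be the largest index with $v_\alpha\ne0$, and $\beta$ the smallest index with $q_\beta\ne0$. Then $j=\alpha-\beta$ lies between $-2h$ and $h$. For this $j$ the sum above equals $q_\beta v_\alpha\ne0$, a contradiction. ∎
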